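# The Expressive Power of Logic Programs on Infinite Lists and the Limits of Their Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ω-programs of Pettorossi, Proietti, and Senni, that is, logic programs with negation in which each predicate has at most one argument ranging over infinite lists. For finite, locally stratified ω-programs over at least two letters, we determine the sets of numbers definable with any finite or transfinite number of strata. Three strata define exactly the $\Sigma^1_1$ sets, and thus exceed all locally stratified programs on finite terms. With $k+3$ strata one gets exactly the sets that are $\Sigma^1_1$ in the $k$-th hyperjump, and the hierarchy continues through the recursive ordinals and no further. The definable sets of lists are nevertheless Borel, and we characterize them too. It follows that neither strata nor existential list variables can in general be eliminated. Moreover, over a suitable alphabet, no sound extension of the transformation-based verification method with $\Pi^1_1$ side conditions is complete, even for monadic ω-programs with three strata and one added counter.

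## 1 Introduction

Properties of nonterminating systems are properties of infinite sequences of events. A simple way of expressing them in logic programming is given by the *ω-programs* of Pettorossi, Proietti, and Senni [11]. These authors prove that admissible sequences of unfold/fold steps preserve the perfect model of a locally stratified ω-program. They then check a formula $\exists X\,\mathit{prop}(X)$ by transforming the given program into a *monadic* ω-program, for which a decision procedure is available [12].

As noted in [11], no algorithm can always find such a transformation, because ω-programs include the locally stratified programs on finite terms. This observation does not tell us how far the method can be extended. The side conditions of the rules are themselves undecidable, so a richer set of rules of the same kind might still provide a derivation for every program. Nor does it tell us how much difficulty is due to the infinite lists.

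We answer both questions by determining the expressive power of finite ω-programs over at least two letters, stratum by stratum. The following table compares our result on sets of numbers with the known results for finite terms [2, 3]. Here $H_\alpha$ is the $\alpha$-th iterate of the hyperjump.

| Strata | Finite terms | Infinite lists |
|---|---|---|
| 1 | $\Sigma^0_1$ | $\Sigma^0_1$ |
| 2 | $\Sigma^0_2$ | $\Sigma^0_2$ |
| 3 | $\Sigma^0_3$ | $\Sigma^1_1$ |
| $k+3$ | $\Sigma^0_{k+3}$ | $\Sigma^1_1(H_k)$ |
| any local stratification | hyperarithmetic | recursive in $H_\alpha$, for some recursive $\alpha$ |

The last column is shaped by the restriction to one list argument, which is adopted in [11] to simplify unification. Because of it, a quantifier over lists cannot take another list as a parameter, and its result is passed on only through finite terms. Hence list quantifiers can be iterated, while every definable set of lists remains Borel.

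We derive three limits on transformation: (i) no rules that preserve the perfect model can always remove a stratum, or always remove the existential list variables, (ii) over suitable alphabets, adding one counter to monadic ω-programs makes verification as hard as for arbitrary stratified ω-programs, for each number of strata from three on, and (iii) no sound rules with $\Pi^1_1$ side conditions, which include those of [11], are complete for these one-counter programs.

Section 2 fixes the terminology. Section 3 presents the program on which our lower bounds rest, and Section 4 states the classification. Section 5 applies it to the verification method, and Section 6 compares our results with earlier ones. The proofs are in the Appendix.

## 2 Programs on Infinite Lists and Their Height

Let $\Sigma$ be a finite alphabet with at least two letters, one of which is written $\#$. Terms have type `fterm` (finite terms), `elem` (letters), or `ilist` (elements of $\Sigma^\omega$). Every term of type `ilist` has the form $[\![t_1,\dots,t_k|X]\!]$, where $k\ge0$, the $t_i$ have type `elem`, and $X$ is a variable.

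An *ω-program* is a set of clauses $A\leftarrow L_1\wedge\dots\wedge L_m$ in which every predicate has at most one argument of type `ilist`. **All our programs are finite**, over a computable signature. We identify the number $n$ with the numeral $s^n(0)$. An atom is *list-free* if it has no argument of type `ilist`. A variable is *existential* if it occurs in the body of a clause and not in its head.

A *ground instance* of a clause is obtained by giving values to its variables, with list variables ranging over all of $\Sigma^\omega$. The set of ground atoms is $\mathcal B_\omega$. A *local stratification* is a function $\sigma$ from $\mathcal B_\omega$ to the countable ordinals, extended by $\sigma(\neg A)=\sigma(A)+1$, such that $\sigma(A)\ge\sigma(L_i)$ in every ground instance. A program is *stratified* if it has a local stratification with finite values that depend on the predicate only. These values are called *levels*.

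Given a program $P$ and $I\subseteq\mathcal B_\omega$, let $\Phi(I)$ be the set of atoms having a finite proof tree, built from ground instances, in which every negative leaf $\neg B$ satisfies $B\notin I$. If $P$ is locally stratified, its *perfect model* $M(P)$ is the unique fixpoint of $\Phi$. This restates the description by proof trees in [11].

**Definition 1 (Height and Definability).** A program $P$ has *height at most* $\alpha$ if it has a local stratification whose values are all at most $\alpha$. It *defines* $A\subseteq\mathbb N$ if $A=\{n\mid p(n)\in M(P)\}$ for some predicate $p$. Definability of subsets of $\Sigma^\omega$ is analogous.

Thus, height $k$ allows $k+1$ strata.

**Example 1.** Consider the following clauses, for all $a\in\Sigma$:

1. $\mathit{some}([\![\#|X]\!])\leftarrow$
2. $\mathit{some}([\![a|X]\!])\leftarrow \mathit{some}(X)$
3. $\mathit{fin}([\![a|X]\!])\leftarrow\neg\,\mathit{some}(X)$
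4. $\mathit{fin}([\![a|X]\!])\leftarrow \mathit{fin}(X)$

This program has height 1, and $\mathit{fin}(w)$ holds iff $\#$ occurs finitely often in $w$.

For the following notions see [8, 10, 14]. The *hyperjump* $\mathcal O^Z$ of $Z\subseteq\mathbb N$ is the complete $\Pi^1_1(Z)$ set. When dealing with a recursive ordinal, we fix a longer recursive well-order $\prec$ of $\mathbb N$, and we write $|b|$ for the ordinal denoted by $b$. By replacing each element with a copy of $\omega$, we may assume that successors, limits, and parity are computable. We put
$$H_\beta=\{\langle c,e\rangle \mid\ |c|<\beta \text{ and } e\in\mathcal O^{H_{|c|}}\}.$$
So $H_0=\emptyset$ and $H_{\beta+1}\equiv_T\mathcal O^{H_\beta}$. The Turing degree of $H_\beta$ does not depend on $\prec$, since isomorphisms between recursive well-orders are recursive in $H_1$.

**Definition 2 (Borel Code).** A *Borel code* is a relation $\to$ on a recursive set of nodes, without infinite paths, together with a label $x_n\in\Sigma^*$ for each node $n$. The node $n$ *denotes* the set
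$$K_n=x_n\Sigma^\omega\setminus\bigcup_{n\to m}K_m .$$
The *rank* of the code is the ordinal rank of $\to$. The code is *$Z$-effective* if $\to$ is recursively enumerable (r.e.) in $Z$ and the labelling is recursive in $Z$.

The usual codes, built with unions and complements, translate effectively into this form, and the translation keeps recursive ranks recursive. We use effective transfinite recursion and the following known facts.

**(F1)** The $\Sigma^1_1(Z)$ relations are effectively closed under $\wedge$, $\vee$, number quantifiers, and existential list quantifiers. If $Y$ is $\Delta^1_1(Z)$, then $\Sigma^1_1(Y)\subseteq\Sigma^1_1(Z)$, effectively. Every $\Sigma^1_1(Z)$ set of numbers is recursive in $\mathcal O^Z$, uniformly.

**(F2)** The sets denoted by the nodes of a $Z$-effective Borel code are $\Delta^1_1(Z)$, uniformly.

**(F3)** (Louveau [9], relativized.) If $\xi\geq1$ is a recursive ordinal, then every $\Delta^1_1(Z)$ subset of $\Sigma^\omega$ in the Borel class $\mathbf\Sigma^0_\xi$ has a $\mathbf\Sigma^0_\xi$ code that is $\Delta^1_1(Z)$.

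## 3 A Program for Iterated Hyperjumps

Two difficulties arise in programming the hyperjump. First, a direct check of both the positive and the negative answers of an oracle spends two strata per iteration, whereas the exact bound allows only one. Second, local stratification takes into account all ground instances, including those with false bodies. Hence a test $C\prec B$ in a clause body does not make a recursion on $\prec$ locally stratified.

We overcome the first difficulty by using negative oracle answers only. An *instruction* is a pair $(\tau,\mathrm{stop})$ or a triple $(\tau,c,d)$, where $\tau$ is a finite sequence of numbers and $c,d\in\mathbb N$. Let $W_0,W_1,\dots$ be a standard enumeration of the r.e. sets of instructions.

**Definition 3 (Witness).** By recursion on $\prec$, a function $f:\mathbb N\to\mathbb N$ is a *$b$-witness* for $e$ if, for every finite initial segment $\tau$ of $f$:

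(i) $(\tau,\mathrm{stop})\notin W_e$, and

(ii) if $(\tau,c,d)\in W_e$ and $c\prec b$, then $d\notin S_c$.

Here $S_b$ is the set of numbers that have a $b$-witness. We put $Z_b=\{\langle c,d\rangle\mid c\prec b,\ d\in S_c\}$.

**Lemma 1 (Negative Answers Suffice).** For every $b$, we have $Z_b\equiv_T H_{|b|}$, and $S_b$ is many-one complete for $\Sigma^1_1(H_{|b|})$.

We overcome the second difficulty as is done for finite terms in [3, 5], by running the test inside the dependency relation itself.

**Guarded calls.** Let $A$ be an atom whose variables are among $\bar Z$, where $\bar Z$ includes at most one list variable. Consider an r.e. test on some variables $\bar N$ of $\bar Z$ of type `fterm`. Take a deterministic counter machine that first copies its inputs by counting them down to 0, and then halts iff the test holds. Introduce the clauses
$$g(\bar Z)\leftarrow q_{\rm start}(\bar N,0,\dots,0,\bar Z)\qquad\qquad q_{\rm halt}(\bar K,\bar Z)\leftarrow A$$
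and one clause for each transition. Showing one counter only, the clauses for an increment, a decrement, and a zero test are
$$q_i(K,\bar Z)\leftarrow q_j(s(K),\bar Z),\quad q_i(s(K),\bar Z)\leftarrow q_j(K,\bar Z),\quad q_i(0,\bar Z)\leftarrow q_j(0,\bar Z).$$
We say that $g(\bar Z)$ is a *guarded call* of $A$.

For any values $\bar z$, the ground instances lead from $g(\bar z)$ to $A[\bar z]$ iff the tested values are numerals that pass the test. So $g(\bar z)$ holds iff they pass the test and $A[\bar z]$ holds. Give a new atom with parameters $\bar z$ the stratum of $A[\bar z]$ if it leads to $A[\bar z]$, and stratum 0 otherwise. Then all new clauses are locally stratified, and $g(\bar z)$ has stratum 0 whenever the test fails.

**The program $U_m$.** A list with infinitely many $\#$'s *spells* the function whose successive values are the lengths of the $\#$-free blocks ending just before each $\#$. Likewise, a finite word $v$ spells a finite sequence $\tau(v)$. We represent finite words by a constant *nil* and unary function symbols $h_a$, for $a\in\Sigma$.

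The program $U_m$ consists of clauses 1–4, the clauses

5. $\mathit{prefix}(\mathit{nil},X)\leftarrow$
6. $\mathit{prefix}(h_a(V),[\![a|X]\!])\leftarrow\mathit{prefix}(V,X)$, for all $a\in\Sigma$
7. $\mathit{wit}(B,E)\leftarrow\neg\,\mathit{fin}(X)\wedge\neg\,\mathit{bad}(B,E,X)$
8. $\mathit{bad}(B,E,X)\leftarrow\mathit{prefix}(V,X)\wedge\mathit{stop}(E,V)$
9. $\mathit{bad}(B,E,X)\leftarrow\mathit{prefix}(V,X)\wedge\mathit{req}(E,V,C,D)\wedge\mathit{call}(B,C,D)$

and the definitions of the remaining predicates. The atoms $\mathit{stop}(e,v)$ and $\mathit{req}(e,v,c,d)$ hold iff $(\tau(v),\mathrm{stop})\in W_e$ and $(\tau(v),c,d)\in W_e$, respectively. These relations are r.e., so they are defined by clauses on finite terms without negation. The atom $\mathit{call}(B,C,D)$ is a guarded call of $\mathit{wit}(C,D)$ with the test $C\prec B\prec m$.

**Lemma 2 (Correctness of $U_m$).** Let $|m|\ge1$. Then $U_m$ has height at most $1+|m|$, and for all $b\prec m$ and $e\in\mathbb N$, we have $\mathit{wit}(b,e)\in M(U_m)$ iff $e\in S_b$.

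Note that clause 7 is the only clause of $U_m$ with an existential list variable.

## 4 Expressive Power of Locally Stratified ω-Programs

Although $\mathcal B_\omega$ is uncountable and a list can encode any countable ordinal, only recursive ordinals are needed as strata. The *dependency graph* of a program has an edge from the head of each ground instance to each atom of its body. The edge is *negative* if that atom is negated.

**Lemma 3 (Boundedness).** An ω-program is locally stratified iff its dependency graph has no path with infinitely many negative edges. In that case its height is at most some recursive ordinal. In particular, being locally stratified is a $\Pi^1_1$ property of programs.

Every ordinal greater than 1 is either a limit or, in a unique way, of the form $1+\beta+1$. Recall that $1+\beta$ is $\beta+1$ for finite $\beta$, and is $\beta$ otherwise.

**Definition 4 (The Classes $\Gamma_\alpha$).** For recursive ordinals $\beta$ and recursive limit ordinals $\lambda$, we put
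$$\Gamma_0=\Sigma^0_1,\qquad\Gamma_1=\Sigma^0_2,\qquad\Gamma_{1+\beta+1}=\Sigma^1_1(H_\beta),\qquad\Gamma_\lambda=\Sigma^0_1(H_\lambda).$$

**Theorem 1 (Definable Sets of Numbers).** Let $|\Sigma|\ge2$ and let $\alpha$ be a recursive ordinal. A set $A\subseteq\mathbb N$ is defined by a finite ω-program of height at most $\alpha$ iff $A\in\Gamma_\alpha$. Hence $A$ is defined by a finite, locally stratified ω-program iff it is recursive in $H_\alpha$ for some recursive $\alpha$.

**Theorem 2 (Definable Sets of Lists).** For $|\Sigma|\ge2$ and $L\subseteq\Sigma^\omega$, the following are equivalent:

(1) $L$ is defined by a finite, locally stratified ω-program;

(2) for some recursive $\alpha$, $L$ is denoted by a node of an $H_\alpha$-effective Borel code of recursive rank;

(3) for some recursive $\alpha\geq1$, $L$ is both $\Delta^1_1(H_\alpha)$ and in the Borel class $\mathbf\Sigma^0_\alpha$.

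**Corollary 1 (What Cannot Be Eliminated).**

(i) For every recursive $\alpha>0$, some ω-program of height $\alpha$ defines a set of numbers that no ω-program of smaller height defines.

(ii) Some ω-program of height 2 defines a set of numbers that is defined by no locally stratified ω-program without existential list variables.

Admissible transformations keep the given local stratification [11, Lemma 1]. By Point (i), no correct rules can guarantee a lower one. The derivations in [11] proceed by eliminating existential variables. By Point (ii), this can be impossible for list variables, however many strata the derived program may use.

On finite terms, programs with a total well-founded model define no more sets than locally stratified programs do [3]. On infinite lists, by contrast, the hypothesis of local stratification costs expressive power.

**Example 2.** Let $\prec_i$ be the $i$-th r.e. binary relation. By Theorem 1, a program of height 2 defines a predicate $\mathit{desc}(i)$ stating that $\prec_i$ has an infinite descending chain. Modify $U_m$ as follows: (i) give *wit*, *bad*, and *call* an extra argument $I$, (ii) use the test $C\prec_I B$ in the guarded call, and (iii) add $\neg\,\mathit{desc}(I)$ to the body of clause 7.

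Fix a value $i$ of $I$. If $\mathit{desc}(i)$ holds, then all atoms $\mathit{wit}(i,\cdot,\cdot)$ are false in the well-founded model, and the other clauses with parameter $i$ have no negation. If it does not hold, then the ground instances with parameter $i$ are locally stratified by means of the rank function of $\prec_i$ (trivially so if $i$ is not a numeral). Thus the well-founded model is total.

When $\prec_i$ is a recursive well-order, $\mathit{wit}(i,b,e)$ holds iff $e\in S_b$ for that well-order. So the relation *wit* computes $H_\beta$ for every recursive $\beta$. By Theorem 1, no locally stratified ω-program defines it.

## 5 Limits of Verification by Program Transformation

The *verification problem* asks whether $M(P)\models\exists X\,\mathit{prop}(X)$. The method of [11] reduces it to the same problem for a *monadic* ω-program. This is a stratified program whose heads have the form $p$ or $q([\![a|X]\!])$ and whose body atoms have the form $p$ or $q(Y)$. In addition, a positive body atom with an existential variable must have a lower level than the head.

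We first ask whether this target class can be enlarged.

**Definition 5 (One-Counter ω-Programs).** An ω-program is *one-counter* if: (i) every predicate has at most one argument of type `fterm`, (ii) in each clause these arguments have the form $s^j(0)$ or $s^j(N)$, for a single variable $N$, and (iii) erasing these arguments gives a monadic ω-program.

Clauses of this kind occur as intermediate results in [11], for instance clauses 26–28 of Example 4 there.

**Theorem 3 (One Counter Suffices).** Let $k\ge2$. The verification problem for stratified ω-programs with levels $0,\dots,k$ is in $\Sigma^1_1(H_{k-2})$. Over a suitable finite alphabet, depending on $k$, it is many-one complete for this class, even when restricted to one-counter programs.

Next we ask whether stronger rules can make the method complete. A *proof system* is a set of finite objects, called *derivations* and coded by numbers, from each of which one can compute a program and an answer to its verification problem. The system is *sound* if all these answers are right. We do not require the set of derivations to be decidable.

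**Lemma 4 (Complexity of Admissibility).** The set of transformation sequences that are admissible, in the sense of [11, Definition 5], for some local stratification is $\Pi^1_1$.

Therefore the method of [11] is a $\Pi^1_1$ proof system. It remains so if we chain several admissible sequences with different stratifications, or add finitely many rules with $\Pi^1_1$ side conditions. We may even allow any locally stratified program on finite terms as a target, and obtain its answer for free. Indeed, on finite terms it is a $\Pi^1_1$ condition that a ground literal holds in every fixpoint of $\Phi$.

**Theorem 4 (Incompleteness).** Consider a sound proof system, and allow the alphabets of Theorem 3.

(1) If the set of derivations is $\Pi^1_1$, then some one-counter program with levels $0,1,2$ has the answer *yes* and has no derivation.

(2) Let $k\ge2$. Suppose that the set of derivations is r.e. relative to the verification problem for stratified programs with levels $0,\dots,k$. Then two one-counter programs with levels $0,\dots,k+1$, one with the answer *yes* and one with the answer *no*, have no derivation.

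Point (1) is optimal. By the uniform upper bounds in the proof of Theorem 1, both answers are arithmetical for two strata, and the answer *no* is $\Pi^1_1$ for three strata. Point (2) shows that even a complete solution for one number of strata does not yield a solution for the next.

Our last example concerns specifications.

**Example 3 (ω-Powers).** Clauses 9, 11, and 12 of Example 5 in [11] accept a list for the expression $E^\omega$ when infinitely many of its prefixes belong to $E^*$. This is right for the two expressions verified there, but not in general: for $E=ab^*$ the clauses accept $ab^\omega$.

A correct program exists for each regular $E$. However, no repair works for every predicate on finite words. Finkel [6] gives a context-free language $V$ such that $V^\omega$ is not Borel, and by Theorem 2 no locally stratified ω-program defines $V^\omega$.

With two list arguments, three strata suffice:
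$$\mathit{pow}(X)\leftarrow\neg\,\mathit{fin}(Y)\wedge\neg\,\mathit{wrong}(X,Y).$$
Here the positions of the $\#$'s in $Y$ cut $X$ into non-empty factors, and $\mathit{wrong}(X,Y)$ holds iff some factor is outside $V$. Since $V$ is decidable, *wrong* needs no negation. Thus, the restriction to one list argument changes what can be specified.

## 6 Related Work and Conclusions

The closest results concern finite terms. Apt and Blair [2] classified the perfect models of stratified programs in the arithmetical hierarchy. Blair, Marek, and Schlipf [3] proved that locally stratified programs define exactly the hyperarithmetic sets. Cholak and Blair [5] proved that local stratifiability is $\Pi^1_1$-complete. Our results show that infinite lists leave the complexity of local stratifiability unchanged, while raising that of the perfect model far above it.

For infinite terms, Ancona and Dovier [1] study the computability of the coinductive semantics of definite programs. For ω-programs, a transformation strategy is proposed in [13], but we know of no earlier classification of their expressive power.

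Several ingredients of our proofs are classical. Non-emptiness for Turing machines on infinite words is $\Sigma^1_1$-complete [4, 7], and this is essentially the lower bound for three strata. The sets $S_b$ alternate the Suslin operation with complementation, a construction whose connection with the hyperjump is well known [8]. Guarded calls follow the simulation of machines by binary clauses in [3, 5]. Our upper bounds use Van Gelder's alternating sequence [15] and the usual $\Sigma^1_1$ boundedness argument [10, 14]. Theorem 3 uses the familiar device of searching an encoded computation for an error.

What we add is the exact correspondence between strata and hyperjumps at every recursive height, the characterization of the definable sets of lists, and the consequences for transformation. These are worst-case limits, and they leave room for complete strategies on subclasses. They show that such a subclass cannot contain all one-counter programs with three strata.

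## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** We first show that $S_b$ is $\Sigma^1_1(Z_b)$-complete, uniformly in $b$. Membership is immediate from Definition 3.

Let $A\in\Sigma^1_1(Z_b)$ and let $\chi$ be the characteristic function of $Z_b$. By Kleene's normal form, there is a recursive relation $Q$ such that
$$n\in A\iff\exists h\,\forall k\ Q(n,h{\restriction}k,\chi{\restriction}k).$$
By interleaving, regard each function $f$ as a code for a function $h$, a function $g:\mathbb N\to\{0,1\}$, and a family of functions $f_{c,d}$. A finite initial segment $\tau$ of $f$ *shows* finitely many of their values. Given $n$, enumerate the following instructions:

(a) $(\tau,\mathrm{stop})$, if $\tau$ shows that $Q(n,h{\restriction}k,g{\restriction}k)$ fails for some $k$, or that $g\langle c,d\rangle=1$ for some $c\not\prec b$;

(b) $(\tau,c,d)$, if $\tau$ shows that $g\langle c,d\rangle=0$;

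(c) whenever $c\prec b$ and $\tau$ shows that $g\langle c,d\rangle=1$ and that $\tau'$ is an initial segment of $f_{c,d}$: the instruction $(\tau,\mathrm{stop})$ if $(\tau',\mathrm{stop})\in W_d$, and the instruction $(\tau,c',d')$ for each $(\tau',c',d')\in W_d$ with $c'\prec c$.

An index $e(n)$ of this set is computable from $n$, $b$, and $Q$. A function $f$ is a $b$-witness for $e(n)$ iff:

- $Q(n,h{\restriction}k,g{\restriction}k)$ holds for all $k$;
- $g\langle c,d\rangle=0$ implies $\langle c,d\rangle\notin Z_b$; and
- $g\langle c,d\rangle=1$ implies that $c\prec b$ and $f_{c,d}$ is a $c$-witness for $d$.

The last two conditions force $g=\chi$, and for $g=\chi$ they can be met by choosing the $f_{c,d}$. Hence $n\in A$ iff $e(n)\in S_b$.

It follows that $S_b\equiv_T\mathcal O^{Z_b}$, uniformly. Suppose that we have the equivalences $Z_c\equiv_T H_{|c|}$ uniformly for $c\prec b$. By (F1) we obtain $S_c\equiv_T\mathcal O^{H_{|c|}}$ uniformly, and by taking joins we obtain $Z_b\equiv_T H_{|b|}$. Effective transfinite recursion completes the proof. ∎

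**Proof of Lemma 2.** Give stratum 0 to the atoms of *some*, *prefix*, *stop*, *req*, and their auxiliary predicates. Give stratum 1 to those of *fin*. For $b\prec m$, put
$$\sigma(\mathit{bad}(b,t,w))=1+|b|,\qquad\sigma(\mathit{wit}(b,t))=1+|b|+1 .$$
If the first argument is any other ground term, use the values 1 and 2, respectively. Stratify the guarded call as in Section 3.

Clauses 1–8 are clearly locally stratified. In clause 9, the atom $\mathit{call}(b,c,t)$ has stratum 0 unless $c\prec b\prec m$, and then its stratum is $1+|c|+1\le1+|b|$. All strata are at most $1+|m|$.

We prove the second claim by induction on $b\prec m$. The literal $\neg\,\mathit{fin}(w)$ holds iff $w$ spells a function $f$, and every function is spelled by some list. By the inductive hypothesis, $\mathit{call}(b,c,d)$ holds iff $c\prec b$ and $d\in S_c$. So, by clauses 8 and 9, $\mathit{bad}(b,e,w)$ holds iff $f$ violates (i) or (ii) of Definition 3. The claim follows by clause 7. ∎

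## Appendix B. Proofs for Section 4

**Proof of Lemma 3.** Write $A\rhd B$ if some path from $A$ to $B$ contains a negative edge. The relation $\rhd$ is $\Sigma^1_1$. It is well-founded iff no path has infinitely many negative edges, which is a $\Pi^1_1$ condition on the program. If the program is locally stratified, then $\rhd$ is well-founded.

Conversely, suppose that $\rhd$ is well-founded, and let $\rho(A)=\sup\{\rho(B)+1\mid A\rhd B\}$. The function $\rho$ does not increase along any edge, and it decreases along negative edges. It remains to bound it by a recursive ordinal.

Assume that there is no such bound. Then a non-empty recursive tree $T$ is well-founded iff there is a map $h:T\to\mathcal B_\omega$ such that $h(t)\rhd h(t')$ whenever $t'$ is a child of $t$. Indeed, such a map excludes infinite branches. If $T$ is well-founded, its rank is recursive, and we can choose $h$ from the root downwards so that $\rho(h(t))$ is at least the rank of $t$.

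This makes well-foundedness of recursive trees a $\Sigma^1_1$ property, contradicting its $\Pi^1_1$-completeness. ∎

For the upper bounds we fix a program $P$ with a local stratification $\sigma$ bounded by a recursive ordinal $\alpha$, and we write $M$ for $M(P)$.

We may assume that existential list variables occur only in *projection clauses* $r(\bar Z)\leftarrow r'(\bar Z,Y)$, where $r$ is list-free. To see this, let $Y$ be an existential list variable of a clause, let $G$ be the conjunction of the literals containing $Y$, and let $\bar Z$ be the non-list variables of the clause. Since each predicate has at most one list argument, $G$ contains no other list variable. Replace $G$ by a new atom $r(\bar Z)$, and add the projection clause and $r'(\bar Z,Y)\leftarrow G$.

Give $r(\bar z)$ and all atoms $r'(\bar z,w)$ the supremum of the strata of the literals in $G[\bar z,w']$, over all lists $w'$. Since $Y$ is not in the head, this is at most the stratum of every corresponding instance of the head. So the bound $\alpha$ is preserved. Proof trees for the old atoms change only by the insertion of the new nodes, and hence the perfect model is unchanged on those atoms.

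The following approximations do not refer to $\sigma$:
$$I_{-1}=\mathcal B_\omega,\qquad I_{\gamma+1}=\Phi(I_\gamma),\qquad I_\lambda=\bigcup\{I_{\gamma+1}\mid\gamma<\lambda,\ \gamma\text{ odd}\}.$$
We count $-1$ as odd and limit ordinals as even.

**Lemma 5 (Approximation).** For $\beta\geq0$, the sets $I_\beta$ and $M$ agree on the atoms of stratum at most $\beta$. In particular, $I_\alpha=M$.

*Proof.* The operator $\Phi$ reverses inclusions and $\Phi(M)=M$. So, by induction, $I_\beta\subseteq M$ for even $\beta$ and $I_\beta\supseteq M$ for odd $\beta$.

Every negative leaf $\neg B$ of a proof tree for $A$ has $\sigma(B)<\sigma(A)$. Hence, if $I_\gamma$ and $M$ agree up to stratum $\gamma$, then $\Phi(I_\gamma)$ and $\Phi(M)$ agree up to stratum $\gamma+1$. This includes the case $\gamma=-1$.

For a limit $\lambda$, let $A\in M$ with $\sigma(A)\le\lambda$. A proof tree for $A$ has finitely many negative leaves. Their atoms are outside $M$ and have strata at most some odd $\gamma<\lambda$, so they are outside $I_\gamma$. Thus $A\in I_{\gamma+1}\subseteq I_\lambda$. The converse holds because $I_\lambda\subseteq M$. ∎

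A *pattern* is either a list-free ground atom or an expression $p(\bar t,uX^{k})$, where $\bar t$ are ground non-list arguments, $u\in\Sigma^*$, and $k\in\mathbb N$. For a pattern $c$ and a list $w$, the ground atom $c[w]$ is obtained by reading $X^k$ as $w$ without its first $k$ letters. We extend this notation to sets of patterns.

**Lemma 6 (Local Derivations).** There is an r.e. set $\mathcal R$ of quadruples $(c,x,F,G)$, where $c$ is a pattern, $x\in\Sigma^*$, $F$ is a finite set of list-free ground atoms, and $G$ is a finite set of patterns, with the following property. For all $I$, $c$, and $w$, we have $c[w]\in\Phi(I)$ iff some $(c,x,F,G)\in\mathcal R$ satisfies
$$w\in x\Sigma^\omega,\qquad F\subseteq\Phi(I),\qquad G[w]\cap I=\emptyset .$$

*Proof.* For list-free $c$, take $(c,\varepsilon,\{c\},\emptyset)$.

Now let $c=p(\bar t,uX^k)$. Consider a clause whose non-list variables have been given values and whose head is then $p(\bar t,[\![v|Y]\!])$, with $v\in\Sigma^*$. It applies to $c[w]$ iff $v$ is a prefix of the list in $c[w]$, which depends on a bounded prefix of $w$. The value of $Y$ is then described by an expression $u'X^{k'}$ computable from $u$, $k$, and $|v|$. Since $Y$ is the only list variable of the clause, each body atom is $c'[w]$ for a computable pattern $c'$.

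Iterate this step to enumerate all finite trees of patterns with root $c$, stopping at facts, at list-free atoms, and at negative literals. For each tree, and each word $x$ that guarantees all its prefix tests, put $(c,x,F,G)$ in $\mathcal R$. Here $F$ collects the positive list-free leaves and $G$ the atoms of the negative leaves.

If a quadruple satisfies the three conditions, we obtain a proof tree for $c[w]$ by instantiating its tree with $w$ and attaching proof trees for $F$. Conversely, cutting a proof tree for $c[w]$ at its topmost list-free atoms gives an instance of one of the enumerated trees. ∎

Let $E_\beta$ be the list-free part of $I_\beta$, coded as a set of numbers. Let $D_\beta$ be the effective join of the sets $E_{\gamma+1}$, for $-1\le\gamma<\beta$.

**Lemma 7 (Complexity of the Approximations).** Uniformly in $P$ and in the notation for $\beta\geq0$:

(i) for each pattern $c$, the set $\{w\mid c[w]\notin I_\beta\}$ is denoted by a node of a $D_\beta$-effective Borel code of recursive rank;

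(ii) $E_{\beta+1}$ is $\Sigma^1_1(D_\beta)$;

(iii) $E_0$ is $\Sigma^0_1$ and $E_1$ is $\Sigma^0_2$.

*Proof.* (i) The nodes are the triples $(\delta,x,G)$, where $-1\le\delta\le\beta$, $x\in\Sigma^*$, and $G$ is a finite set of patterns that is empty if $\delta=-1$. The label of such a node is $x$. There is an edge from the node $(\delta,x,G)$ to the node $(\gamma,x',G')$ iff:

- either $\delta=\gamma+1$, or $\delta$ is a limit and $\gamma<\delta$ is odd; and
- $(c,x',F,G')\in\mathcal R$ for some $c\in G$ and some $F\subseteq E_{\gamma+1}$.

The edge relation is r.e. in $D_\beta$. It decreases the first component, so its rank is recursive.

We claim that $(\delta,x,G)$ denotes $\{w\in x\Sigma^\omega\mid G[w]\cap I_\delta=\emptyset\}$. This is clear for $\delta=-1$. Otherwise, $I_\delta$ is the union of the sets $\Phi(I_\gamma)$ for the $\gamma$ allowed above. By Lemma 6 and the inductive hypothesis, $G[w]$ meets this union iff $w$ belongs to the set denoted by some successor of the node. (For $\gamma=-1$, note that $G'[w]\cap I_{-1}=\emptyset$ iff $G'=\emptyset$.) This proves the claim, and we take the node $(\beta,\varepsilon,\{c\})$.

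(ii) By (i) and (F2), $I_\beta$ is $\Delta^1_1(D_\beta)$. A finite tree of ground instances is given by a number and finitely many lists. That its labels match is a $\Pi^0_1$ condition on these lists. An atom is in $E_{\beta+1}$ iff it is the root of such a tree whose negated atoms are outside $I_\beta$. By (F1), this is $\Sigma^1_1(D_\beta)$.

(iii) Consider the following r.e. system of finitary rules. Infer the head of a list-free ground instance without negation from its body. For a projection clause, infer $r(\bar t)$ from $F$ whenever $(r'(\bar t,X^0),x,F,\emptyset)\in\mathcal R$ for some $x$.

These rules derive only atoms of $E_0$, because every word $x$ extends to a list. They derive all of $E_0$, by induction on the size of proof trees. Hence $E_0$ is r.e., and by Lemma 6 membership in $I_0$ is $\Sigma^0_1$.

For $\beta=0$, the description in (ii) therefore consists of an existential number quantifier, existential quantifiers over finitely many lists, and a $\Pi^0_1$ condition. Since $\Sigma$ is finite, by König's lemma these list quantifiers preserve $\Pi^0_1$, uniformly. So $E_1$ is $\Sigma^0_2$. ∎

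**Proof of Theorem 1.** *Upper bound.* We show by effective transfinite recursion that
$$D_{1+\beta}\le_T H_\beta\oplus\emptyset''\qquad\text{and}\qquad E_{1+\beta+1}\in\Sigma^1_1(H_\beta).$$
The set $D_{1+\beta}$ is the join of $E_0$, $E_1$, and the sets $E_{1+\gamma+1}$ for $\gamma<\beta$. The first two are recursive in $\emptyset''$ by Lemma 7(iii). By the inductive hypothesis, $E_{1+\gamma+1}$ is uniformly recursive in $\mathcal O^{H_\gamma}$, which is a column of $H_\beta$. This gives the first claim. The second follows from it by Lemma 7(ii) and (F1).

For a limit $\lambda$, the set $E_\lambda$ is r.e. in $D_\lambda$, and hence in $H_\lambda$. Together with Lemma 7(iii), this shows that $E_\alpha\in\Gamma_\alpha$ for every $\alpha$, uniformly in $P$. By Lemma 5, $E_\alpha$ is the list-free part of $M$.

*Lower bound.* Let $A\in\Gamma_\alpha$. Every r.e. relation is defined by clauses without negation, which settles $\alpha=0$. For $\alpha=1$, use $p(N)\leftarrow\mathit{nat}(K)\wedge\neg\,q(N,K)$, where *nat* defines the numerals and $q$ is a suitable r.e. relation. For $\alpha\ge2$, choose $m$ with $1+|m|=\alpha$ and start from $U_m$.

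*Case 1:* $\alpha=1+\beta+1$. Let $|b|=\beta$, so that $b\prec m$. By Lemma 1, a recursive function reduces $A$ to $S_b$. Let *red* define its graph, and add $p(N)\leftarrow\mathit{red}(N,E)\wedge\mathit{wit}(b,E)$, with $p$ at stratum $\alpha$. By Lemma 2, this program defines $A$.

*Case 2:* $\alpha$ is a limit. By Lemma 1, $A$ is r.e. in $Z_m$. So there is an r.e. relation $r$, on numbers and finite lists of pairs $\langle c,d\rangle$ with $c\prec m$, such that $n\in A$ iff $r(n,F,G)$ holds for some $F$ contained in $Z_m$ and some $G$ disjoint from $Z_m$. Add
$$p(N)\leftarrow r(N,F,G)\wedge\mathit{all}(F)\wedge\mathit{none}(G),$$
where *all* and *none* traverse a finite list and check $\mathit{wit}(C,D)$ and $\neg\,\mathit{wit}(C,D)$, respectively, for each pair. In the proof of Lemma 2 every *wit* atom has a successor stratum, which is therefore below $\alpha$. So the atoms of $p$, *all*, and *none* may have stratum $\alpha$.

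The last statement of the theorem follows from the first and from Lemma 3. ∎

**Proof of Theorem 2.** *(1) implies (2).* By Lemma 3 the program has recursive height $\alpha$. By Lemmas 5 and 7(i), the complement of $L$ is denoted by a node of a $D_\alpha$-effective code of recursive rank. One more node, with empty label, denotes $L$. By the preceding proof, $D_\alpha\le_T H_{\alpha+1}$.

*(2) is equivalent to (3).* A node of rank $\xi$ denotes a $\mathbf\Pi^0_{1+\xi}$ set, by induction on $\xi$. So (2) implies (3) by (F2), after increasing $\alpha$. Conversely, by (F3), a set satisfying (3) has a code of recursive rank that is $\Delta^1_1(H_\alpha)$, and hence recursive in $H_{\alpha+1}$.

*(2) implies (1).* Take $\prec$ longer than both $\alpha+3$ and the rank of the code. The map sending each node to the notation for its rank is the unique solution of a condition arithmetical in $H_\alpha$. Thus it is $\Delta^1_1(H_\alpha)$. By Theorem 1 and a recursive coding of tuples and words, a program of some recursive height $\theta$ defines this map, the edges, and the labels, by predicates *rank*, *edge*, and *label*. Add clauses 5 and 6, and
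$$\mathit{in}(B,N,X)\leftarrow\mathit{label}(N,V)\wedge\mathit{prefix}(V,X)\wedge\neg\,\mathit{out}(B,N,X)$$
$$\mathit{out}(B,N,X)\leftarrow\mathit{edge}(N,N')\wedge\mathit{rank}(N',C)\wedge\mathit{down}(B,C,N',X)$$
where $\mathit{down}(B,C,N',X)$ is a guarded call of $\mathit{in}(C,N',X)$ with the test $C\prec B$.

Give $\mathit{out}(b,\cdot,\cdot)$ the stratum $\theta+|b|$ and $\mathit{in}(b,\cdot,\cdot)$ the stratum $\theta+|b|+1$, reading $|b|$ as 0 if $b$ is not a numeral. As in Lemma 2, this yields a local stratification. By induction on ranks, if the node $n$ has rank $|b|$, then $\mathit{in}(b,n,w)$ holds iff $w\in K_n$. For the node $n$ denoting $L$, the clause $q(X)\leftarrow\mathit{in}(b,n,X)$ defines $L$. ∎

**Proof of Corollary 1.** (i) By Theorem 1, it is enough to find a set in $\Gamma_\alpha$ that is in no earlier class. For $\alpha=1$, take a $\Sigma^0_2$-complete set. For $\alpha=1+\beta+1$, all sets in earlier classes are arithmetical in $H_\beta$, and a $\Sigma^1_1(H_\beta)$-complete set is not. For a limit $\alpha$, all sets in earlier classes are recursive in $H_\alpha$, and the Turing jump of $H_\alpha$ is not.

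(ii) Take a $\Sigma^1_1$-complete set. In a program without existential list variables, a clause with a list-free head is entirely list-free. So the list-free part of the perfect model is the unique fixpoint of an arithmetical operator. Hence it is $\Delta^1_1$, and it cannot contain a $\Sigma^1_1$-complete relation. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 3.** For the upper bound, add $q\leftarrow\mathit{prop}(X)$ with $q$ at level $k$, and use the uniformity in the proof of Theorem 1.

For the lower bound, identify each $j\le k-2$ with its notation. We construct a nondeterministic counter machine $\mathcal M_j$ that starts with $e$ in counter 1 and 0 in the other counters. Round $n=0,1,\dots$ of its computation is as follows.

(i) It guesses $f(n)$ and performs $n$ steps of the enumeration of $W_e$.

(ii) It examines all instructions found whose first component is an initial segment of $f(0),\dots,f(n)$. On $(\tau,\mathrm{stop})$ it blocks. On $(\tau,c,d)$ with $c<j$, it passes through a state $\mathit{ask}_c$ with $d$ in counter 1.

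(iii) It passes through a state *done*.

By Definition 3, $e\in S_j$ iff some run on input $e$ visits *done* infinitely often and never visits a state $\mathit{ask}_c$ with an element of $S_c$ in counter 1.

Let the machines have $r$ counters and disjoint sets of transitions, each transition changing every counter by at most 1. Let $\Sigma$ consist of these transitions and of letters $a_1,\dots,a_r$. A run is written as a sequence of *blocks* $t\,a_1^{n_1}\cdots a_r^{n_r}$, each giving the counter values and the transition $t$ taken from them. In clause 1, let $\#$ range over the transitions leaving a state *done*. If $\neg\,\mathit{fin}(w)$ holds, then all blocks of $w$ are finite.

Such a list fails to describe a run as above iff it has one of the following errors:

(a) its form is wrong: it does not begin with an initial transition and with counters $2,\dots,r$ equal to 0, or it uses a transition of another machine, or the letters of a block are out of order, or the states of consecutive transitions do not match, or a block contradicts the zero tests of its transition;

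(b) the number of letters $a_1$ in the first block is not $e$;

(c) for some $i$, the numbers of letters $a_i$ in two consecutive blocks do not differ as the first of the two transitions prescribes;

(d) in a block whose transition leaves $\mathit{ask}_c$, the number of letters $a_1$ belongs to $S_c$.

A nondeterministic automaton with one counter, initially $e$, finds any error of kinds (a)–(c) by reading a finite prefix, one letter per step. For (a) it needs only its finite control. For (b) it counts down. For (c) it resets the counter, counts up in one block, and counts down in the next.

Turn each state of this automaton into a predicate, with $\mathit{bad}_j$ for the initial state. Turn each step into a clause such as
$$q(N,[\![a|X]\!])\leftarrow q'(s(N),X),\qquad q(s(N),[\![a|X]\!])\leftarrow q'(N,X),$$
$$q(0,[\![a|X]\!])\leftarrow q'(0,X),\qquad q(N,[\![a|X]\!])\leftarrow q'(0,X),$$
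and the detection of an error into a fact. For (d), the automaton resets its counter and counts the letters $a_1$ of the chosen block. It then uses a clause $q(N,[\![a|X]\!])\leftarrow\mathit{wit}_c(N)$ with $a\neq a_1$. Finally, add
$$\mathit{wit}_j(N)\leftarrow\neg\,\mathit{fin}(X)\wedge\neg\,\mathit{bad}_j(N,X).$$

By induction on $j$, $\mathit{wit}_j(e)$ holds iff $e\in S_j$. Give level 0 to *some*, level 1 to *fin*, level $j+1$ to the states of the $j$-th automaton, and level $j+2$ to $\mathit{wit}_j$. The calls in (d) respect these levels, because $c+2\le j+1$.

Let $P^k_e$ be this program together with $\mathit{prop}([\![a_1|X]\!])\leftarrow\mathit{wit}_{k-2}(e)$. No positive body atom has an existential variable, so $P^k_e$ is a one-counter program with levels $0,\dots,k$. Its answer is *yes* iff $e\in S_{k-2}$, and Lemma 1 completes the proof. ∎

**Proof of Lemma 4.** The syntactic conditions of the rules are decidable. The remaining conditions of [11, Definition 5] require the following of $\sigma$:

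- the initial program, the definitions, and the clauses derived by negative folding are locally stratified;
- each definition used for positive folding has a body atom whose stratum, under every valuation, equals that of the head and is at least that of every body literal;
- certain folded clauses descend from an unfolding of an atom whose stratum, under every valuation, is at least that of every literal in the same body.

There are finitely many ways of choosing these body atoms and unfoldings. For each choice, the conditions amount to finitely many requirements of the form "$\sigma(v(A))\ge\sigma(v(L))$ for every valuation $v$". Such a requirement says that the clause $A\leftarrow L$ is locally stratified by $\sigma$.

Hence a suitable $\sigma$ exists iff one of finitely many programs, computable from the sequence, is locally stratified. By Lemma 3, this is $\Pi^1_1$. ∎

**Proof of Theorem 4.** (1) The set of all $e$ such that $P^2_e$ has a derivation with the answer *yes* is $\Pi^1_1$. By soundness it is contained in $S_0$. Since $S_0$ is $\Sigma^1_1$-complete, the inclusion is strict. For $e$ in the difference, $P^2_e$ has the answer *yes* and, by soundness, no derivation at all.

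(2) By Theorem 3 and (F1), the set of derivations is r.e. in $H_{k-1}$. So are the two sets of numbers $e$ for which $P^{k+1}_e$ has a derivation with the answer *yes*, respectively *no*. By soundness, they are contained in $S_{k-1}$ and in its complement, respectively. Since $S_{k-1}$ is $\Sigma^1_1(H_{k-1})$-complete, neither it nor its complement is r.e. in $H_{k-1}$. Hence both inclusions are strict. ∎
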